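# Is the Autobidder's Dilemma a Dilemma? How Much All Bidders Can Lose from Non-Uniform Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

In first-price auctions, value-maximizing autobidders reach the efficient allocation when each uses a single bid multiplier. They may lose half of the welfare when they use a separate multiplier on each slice of the market. This has been likened to the prisoner's dilemma. But a prisoner's dilemma hurts *every* player, and the price of anarchy does not say whether that can happen.

We study the *common loss*: the largest fraction of its value under uniform bidding that every bidder loses at once. No pure equilibrium hurts everyone if there is one slice, or if each auction is its own slice. In between, consider deterministic profiles that are stable against randomized deviations, with at most $d\ge2$ auctions per slice. For unrestricted bidders, the worst common loss is exactly $(1-1/d)^d$. It is approached by three-bidder markets in which *every* mixed equilibrium is equally bad, and in which further slicing restores an efficient equilibrium. Under the no-underbidding assumption of Deng et al. [2024b], we also find the exact value, which grows from $1/9$ at $d=2$ to about $0.153$. Under that assumption, with only deterministic deviations and slices of any size, the worst common loss is $1/4$ for two bidders and $1/2-\Theta(1/n)$ for $n$ bidders.

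## 1 Introduction

Many advertisers delegate bidding to autobidders, which maximize value subject to a return-on-spend (RoS) constraint [Aggarwal et al., 2019]. How well first-price auctions serve such bidders depends on how much freedom they have. If each scales all its values by one multiplier, the outcome is efficient [Deng et al., 2021]. If each may bid separately in every auction, the price of anarchy (PoA) is $1/2$ [Liaw et al., 2023, Deng et al., 2022a].

To interpolate between these cases, Deng et al. [2024a] partition the auctions into slices and give each bidder one multiplier per slice. In their simulations, finer slices lower welfare. Deng et al. [2024b] prove a PoA bound that deteriorates as slices are subdivided. They call the effect the *autobidder's dilemma*: sophistication helps a bidder when the other bids are fixed, yet it can hurt the market.

The analogy raises a question that a welfare bound cannot answer. In the standard example with PoA $1/2$, one bidder takes another's impressions and is better off for it. That bidder would object to a return to uniform bidding, whereas the two prisoners would both welcome a rule that forced them to cooperate. We therefore ask: *can non-uniform bidding make every bidder worse off, and by how much?*

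### 1.1 Our Results

We compare each bidder's equilibrium value with its value under uniform bidding. The *common loss* is the smallest relative loss among the bidders. The PoA implies that it is at most $1/2$, and we are not aware of a sharper earlier bound.

The table gives its worst-case value. *Conservative* bidders obey the no-underbidding assumption of Deng et al. [2024b]. *Pure* equilibria resist deterministic deviations, and *robust* equilibria are deterministic profiles that also resist randomized ones.

| Equilibria | Conservative bidders | Unrestricted bidders |
|---|---|---|
| Pure; one slice, or one auction per slice | $0$ | $0$ |
| Robust; at most $d\ge 2$ auctions per slice | $\delta_d$ (Definition 2), with $\delta_2=1/9$ | $(1-1/d)^d$ |
| Mixed; any slices | $\delta_\infty\approx0.153$ | $1/e$ |
| Pure; any slices | $1/4$ for $n=2$; $1/2-\Theta(1/n)$ in general | $1/2$ |

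These results have two main messages.

- *The dilemma comes from partial sophistication.* It is absent from pure equilibria at both extremes. For robust equilibria, its worst-case depth *shrinks* as slices get smaller, although the PoA bound of Deng et al. [2024b] gets worse under subdivision.

- *The dilemma can be unavoidable.* There are markets where, in every mixed equilibrium, every unrestricted bidder loses a fraction arbitrarily close to $1/e$. For conservative bidders we give such a market with loss $1/24$. In these markets, both merging all slices and splitting them completely allow an efficient equilibrium.

### 1.2 Further Related Work

Measuring inefficiency by how much all players could gain at once goes back at least to Aumann and Dombb [2010], who study routing and load balancing. Deng et al. [2022b] study guarantees for each individual autobidder when the platform has machine-learned advice. Badanidiyuru [2026] asks when refining a *prediction model* improves welfare and revenue, with bidding kept uniform.

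We use several known ideas. A constrained bidder acts like a quasi-linear one with rescaled values [Aggarwal et al., 2019, Babaioff et al., 2021]. The tradeoff between utility and price behind the constant $1-1/e$ is due to Syrgkanis and Tardos [2013]. Christodoulou et al. [2016] identify its worst-case price distribution, and Deng et al. [2022a] use a version of it for autobidding. Christodoulou et al. also show that mixed equilibria of a complete-information single-item first-price auction are efficient, and our Lemma 5 is a variant of this fact.

Filos-Ratsikas et al. [2026] and Kroll et al. [2026] study inefficiency when each bidder has a single multiplier. Theorem C.1 of the latter attains the ratio $1-1/e$ with one strong bidder facing two identical rivals, and our contested slices have the same shape. For value maximizers, however, the rescaling of values is determined in equilibrium and may differ across bidders. We must control it across slices, under the no-underbidding assumption, and in all equilibria of a given market.

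## 2 Preliminaries

**Auctions and slices.** There are $n$ bidders and finitely many first-price auctions. Bidder $i$ has value $v_{i,j}\ge0$ in auction $j$, and every auction has positive value for someone. The auctions are partitioned into slices. Bidder $i$ chooses a multiplier $\theta_{i,k}\ge0$ for each slice $k$ and bids $\theta_{i,k}v_{i,j}$ in each auction $j$ of that slice. The highest bidder wins and pays its bid, which we call the price $\pi_j$.

The *rightful winner* of $j$ is the bidder with the highest value. Each auction has a fixed priority order that breaks ties both in bids and in values. Our upper bounds hold for all such orders, and our examples specify them.

**Values and payments.** Let $V_i$ and $p_i$ be $i$'s total value and payment, in expectation if bids are random. Bidder $i$ maximizes $V_i$ subject to the RoS constraint $p_i\le V_i$. A strategy that meets this constraint is *feasible*. Value minus payment is *surplus*, and its negative is *deficit*.

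Let $O_i$ be $i$'s total value for its rightful auctions. We assume $O_i>0$ for all $i$. Let $P_i$ be the expected total price of these auctions, whoever wins them. If all bidders are feasible, then

$$\sum_iP_i=\sum_ip_i\le\sum_iV_i.\tag{1}$$

**Conservative and unrestricted bidders.** Fix $\tau\in\{0,1\}$ and the other bidders' strategies. A multiplier $\theta$ is *admissible* for $i$ on a slice if $\theta\ge\tau$, or if with it $i$ almost surely wins all its rightful auctions in that slice. Bidders use only admissible multipliers, both in equilibrium and when deviating. The case $\tau=1$ is the regularity assumption of Deng et al. [2024b], and we call such bidders *conservative*. For $\tau=0$ they are *unrestricted*.

**Equilibria.** In a *pure equilibrium*, all bidders use feasible deterministic strategies, and none has a feasible deterministic deviation of higher value. This is the notion of Deng et al. [2024b].

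In a *mixed equilibrium*, bidders may randomize independently, RoS constraints hold in expectation, and no bidder has a feasible randomized deviation of higher value, as in Deng et al. [2022a].

A *robust equilibrium* is a mixed equilibrium whose strategies are deterministic. It is in particular a pure equilibrium. Robustness is natural when there are many small slices, because a bidder can then imitate a lottery by treating similar slices differently.

## 3 The Common Loss of Non-Uniform Bidding

### 3.1 Measuring the Dilemma

If everyone uses multiplier $1$, bidder $i$ receives $O_i$. This is our benchmark.

**Definition 1** (Common loss). The common loss of a profile is $\min_i(1-V_i/O_i)$. The profile is a *dilemma* if its common loss is positive.

**Definition 2** (Loss constants). For an integer $d\ge1$ and $y\in(0,1]$, let

$$g_d(y)=1-(1-y/d)^d,\qquad g_\infty(y)=1-e^{-y}.$$

For $2\le d\le\infty$, let

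$$z_d(y)=1-\frac{g_d(y)}y,\qquad \gamma_d=1-g_d(1),\qquad \delta_d=\sup_{0<y<1}\left(\frac1{1-y}+\frac1{z_d(y)}\right)^{-1}.$$

The function $z_d$ is positive and continuous, and tends to $0$ as $y\to0$. Since $(1-y/d)^d$ increases to $e^{-y}$, the constants $\gamma_d=(1-1/d)^d$ increase to $\gamma_\infty=1/e$, and the $\delta_d$ increase to $\delta_\infty$. From $z_2(y)=y/4$ we get $\delta_2=1/9$. Numerically, $\delta_3\approx0.128$ and $\delta_\infty\approx0.153$.

We first rule out a dilemma at the two extremes.

**Proposition 1.** *The following hold.*

- *With one slice, every pure equilibrium has $V_i=O_i$ for all $i$.*
- *With one auction per slice, no pure equilibrium is a dilemma. For unrestricted bidders, no mixed equilibrium is a dilemma either.*

*Proof.* With one slice, a bidder who wins positive value has multiplier at most $1$. So by using multiplier $1$, bidder $i$ beats the current winner in each of its rightful auctions, or remains the winner. Hence $V_i\ge O_i$ for all $i$. Equality follows because $\sum_iO_i$ is the optimal welfare.

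With one auction per slice, the argument is that of the first welfare theorem. If $P_i<O_i$ in a pure equilibrium, then $i$ can feasibly win all its rightful auctions by bidding slightly above their prices, so $V_i\ge O_i$. In a dilemma we would therefore have $P_i\ge O_i>V_i$ for all $i$, contradicting (1). The claim for mixed equilibria is proved after Lemma 5 in Appendix B. $\square$

### 3.2 Tight Bounds between the Extremes

**Theorem 1** (Depth of the dilemma). *Let $d\ge2$ be an integer. Over robust equilibria of markets with at most $d$ auctions per slice, the supremum of the common loss is $\delta_d$ for conservative bidders and $\gamma_d$ for unrestricted bidders. Over mixed equilibria of all markets, the suprema are $\delta_\infty$ and $1/e$, respectively. Three bidders suffice to approach each supremum.*

**Theorem 2** (A dilemma in every equilibrium).

1. *For every integer $d\ge2$ and every $\kappa\in(0,1)$, there is a market with three unrestricted bidders and three slices of $d$ auctions each, in which every mixed equilibrium has $V_i=(1-\kappa\gamma_d)O_i$ for all $i$.*
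2. *There is a market with three conservative bidders and at most two auctions per slice, in which every mixed equilibrium has $V_i=\frac{23}{24}O_i$ for all $i$.*

*Each of these markets has a robust equilibrium. After splitting its slices into single auctions, each has a robust equilibrium with $V_i=O_i$ for all $i$.*

**Theorem 3** (Deterministic deviations). *Let $\Delta_n$ be the supremum of the common loss over pure equilibria with $n$ conservative bidders and arbitrary slices. Then $\Delta_2=1/4$, and for $n\ge4$,*

$$\frac12-\frac1{2n-4}\le\Delta_n\le\frac12-\frac1{9n}.$$

*For unrestricted bidders, the supremum over pure equilibria is $1/2$, and two bidders suffice to approach it.*

The theorems are proved in Appendices A, B and C. We now discuss what they mean.

**More sophistication can help everyone.** In the markets of Theorem 2, moving from one slice to the given slices hurts all bidders, whichever mixed equilibrium is played. Moving on to single auctions allows all of them to recover in full. This is consistent with Deng et al. [2024b], whose monotonicity concerns a worst-case bound. It shows that the monotonicity does not carry over to a fixed market.

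**Two sources of inefficiency.** In a mixed equilibrium, a bidder who does not win everything it values acts as a quasi-linear bidder with values $\mu_iv_{i,j}$ for some $\mu_i\ge1$ (Lemma 1). Differences among the $\mu_i$ favor some bidders at the expense of others, and they persist under the finest slicing.

Slices add a second effect. To win an expensive auction, a bidder must also raise its bids in the cheap auctions of the same slice. It may prefer to give up the expensive auction and spend the savings on other bidders' auctions, which it values less than they do. When everyone does this, everyone loses.

**A literal prisoner's dilemma.** Take the two-bidder market of Appendix C, and let each conservative bidder choose whether to use slices. For $0<\varepsilon<1$, the four resulting games have pure equilibria with the following values.

| | Uniform | Sliced |
|---|---|---|
| **Uniform** | $4,\ 4$ | $3,\ 4+\varepsilon$ |
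| **Sliced** | $4+\varepsilon,\ 3$ | $3+\varepsilon,\ 3+\varepsilon$ |

With these equilibria selected, slicing is strictly dominant and costs both bidders almost a quarter of their value. By Theorem 3, no two-bidder market has a larger common loss.

**What remains open.** We do not determine $\Delta_n$ exactly for $n\ge3$, or the worst common loss of mixed equilibria for a fixed $d$. The constant $1/24$ is not optimized. Theorem 2 covers all mixed equilibria, and hence all robust ones, but says nothing about pure equilibria that a lottery would upset.

## A Proof of Theorem 1

For the upper bounds, we show that a bidder who loses more than the claimed fraction has $P_i>V_i$. By (1), this cannot hold for all bidders.

**Lemma 1.** *In a mixed equilibrium, each bidder $i$ has a number $\beta_i\in[0,1]$ such that every admissible deterministic deviation, with expected value $V'$ and payment $p'$, satisfies*

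$$V'-\beta_ip'\le(1-\beta_i)V_i.\tag{2}$$

*If $\beta_i=0$, then $i$ almost surely wins every auction it values. If $\beta_i>0$, put $\mu_i=1/\beta_i$. Then $p_i=V_i$, and on each slice $i$'s multiplier almost surely maximizes the **utility** $(\mu_i-\theta)\cdot(\text{expected value won on the slice})$ over admissible $\theta$.*

*Proof.* The convex hull of the points $(V',V'-p')$ is disjoint from the convex set $\{(a,b):a>V_i,\ b\ge0\}$. A separating line has a nonzero, nonnegative normal, which we scale to $(1-\beta_i,\beta_i)$. This gives (2).

If $\beta_i=0$, apply (2) to arbitrarily large multipliers. Otherwise, average (2) over $i$'s own strategy to get $V_i\le p_i$. So $p_i=V_i$, and $i$'s strategy attains equality in (2) almost surely. Finally, the left side of (2) is additive over slices, and admissibility is imposed slice by slice. $\square$

We also use a converse. Suppose $p_i=V_i$, and $i$ maximizes its utility on every slice for some $\mu_i>1$. Then any feasible lottery satisfies $(\mu_i-1)V'\le\mu_iV'-p'\le(\mu_i-1)V_i$, so $i$ is best responding.

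**Lemma 2.** *Let $w$ be a measure on $[0,\infty)$ of finite mass $C$, supported on at most $d$ points (with no restriction if $d=\infty$). Let $\lambda>0$, and suppose that $(1-\lambda t)\,w([0,t))\le u$ for all $t\in[0,1/\lambda]$. Then for every $y\in(0,1]$,*

$$\lambda\int\xi\,\mathrm dw(\xi)+yu\ge g_d(y)\,C.$$

*Proof.* For $d=\infty$, write $g=1-e^{-y}$. Then

$$\int\xi\,\mathrm dw\ge\int_0^{g/\lambda}\Big(C-\frac u{1-\lambda t}\Big)\mathrm dt=\frac{gC-yu}\lambda.$$

Now let $d$ be finite and $C>0$. Since $g_d$ decreases in $d$, we may assume there are exactly $d$ atoms $\xi_1<\dots<\xi_d$. Put $X_0=0$, $X_l=w([0,\xi_l])$ and $a_l=1-\lambda\xi_l$. The hypothesis gives $a_l\le\min\{1,u/X_l\}$. We must show that

$$M:=\sum_l(X_l-X_{l-1})a_l\le yu+(1-y/d)^dC.$$

If $d=1$ or $u\ge C$, then $M\le\min\{u,C\}\le yu+(1-y)C$, which suffices.

Otherwise let $Z_l=\max\{X_l,u\}$, so that $a_l\le u/Z_l$ and $Z_d=C$. Define $r\in[0,1)$ by $r^{d-1}=u/C$. Summation by parts gives

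$$M\le u+\sum_{l<d}X_l\Big(\frac u{Z_l}-\frac u{Z_{l+1}}\Big)\le u\Big(d-\sum_{l<d}\frac{Z_l}{Z_{l+1}}\Big)\le u\big(d-(d-1)r\big).$$

The last step is the AM–GM inequality, since the ratios have product $Z_1/C\ge r^{d-1}$. A second application of AM–GM gives

$$M-yu\le Cr^{d-1}\big(d-y-(d-1)r\big)\le C(1-y/d)^d.\qquad\square$$

**Safe slices.** The following notation is used here and in Appendix C. Fix a conservative bidder $i$, drop the index $i$ from $O_i,V_i,P_i$, and put $L=O-V$.

Call a slice *safe* if $i$'s multiplier there is below $1$ with positive probability. On each safe slice $k$, choose an admissible multiplier $\theta_k^0<1$ that is at most $i$'s expected multiplier there. In a deterministic profile, take $i$'s actual multiplier.

Let $F$ be $i$'s rightful value on safe slices, and let $C=O-F$. Let $\sigma\le F$ be the surplus that $i$ earns from these rightful auctions with the multipliers $\theta_k^0$, which win all of them.

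A price is never below $i$'s own bid. So the rightful auctions on safe slices have expected total price at least $F-\sigma$, and each other rightful auction has $\pi_j\ge v_{i,j}$. Let $H$ be the sum of $\mathbb E[\pi_j-v_{i,j}]$ over the latter. Then

$$P\ge O-\sigma+H.\tag{3}$$

**Lemma 3.** *Consider a robust equilibrium with at most $d\ge2$ auctions per slice, or any mixed equilibrium with $d=\infty$. If an unrestricted bidder has $V<(1-\gamma_d)O$, or a conservative bidder has $V<(1-\delta_d)O$, then $P>V$.*

*Proof.* Let $\beta=\beta_i$. Since $V<O$, we have $\beta>0$.

*Unrestricted bidders.* For each slice $k$, define

$$w_k(B)=\sum_jv_{i,j}\Pr[\pi_j/v_{i,j}\in B],$$

summing over $i$'s rightful auctions in the slice. In a deterministic profile, $w_k$ has at most $d$ atoms. Multiplier $t$ wins expected value at least $w_k([0,t))$.

Let $u_k=\sup_{0\le t\le1/\beta}(1-\beta t)\,w_k([0,t))$. By (2), $\sum_ku_k\le(1-\beta)V$. Applying Lemma 2 with $\lambda=\beta$ and $y=1$, and summing over slices, gives

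$$\beta P+(1-\beta)V\ge(1-\gamma_d)O.$$

Hence $P\ge(1-\gamma_d)O>V$.

*Conservative bidders.* Consider deviations that use $\theta_k^0$ on safe slices and $1+t_k\ge1$ on the others. The safe slices contribute at least $(1-\beta)F+\beta\sigma$ to the left side of (2). If $\beta=1$, taking all $t_k=0$ shows that $\sigma=0$, and (3) gives $P\ge O>V$.

So let $\beta<1$ and $\lambda=\beta/(1-\beta)$. On each slice that is not safe, define $w_k$ as above with $\pi_j/v_{i,j}-1$ in place of $\pi_j/v_{i,j}$. Let $u_k=\sup_{0\le t\le1/\lambda}(1-\lambda t)\,w_k([0,t))$. Since $1-\beta(1+t)=(1-\beta)(1-\lambda t)$, inequality (2) yields

$$\sum_ku_k\le V-F-\lambda\sigma=C-L-\lambda\sigma.$$

In particular $C\ge L>0$. Summing Lemma 2 over these slices, we get for every $y\in(0,1]$

$$\lambda H\ge g_d(y)C-y(C-L-\lambda\sigma)=y\big(L-z_d(y)C\big)+y\lambda\sigma.$$

If $L\ge z_d(1)C$, take $y=1$. Then $H\ge\sigma$, and $P\ge O>V$ by (3).

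Otherwise, choose $y\in(0,1)$ with $z_d(y)C=L$. Then $H\ge y\sigma$. Since $\sigma\le O-C$, (3) gives

$$P\ge O-(1-y)\big(O-L/z_d(y)\big).$$

If $P\le V=O-L$, this rearranges to $L\big(\frac1{1-y}+\frac1{z_d(y)}\big)\le O$. That means $L\le\delta_dO$, contrary to the hypothesis. $\square$

Lemma 3 and (1) prove all the upper bounds in Theorem 1. For the lower bounds we use one family of markets.

**The market $\mathcal M(d,q,\kappa,F)$.** Let $d\ge2$, $q,\kappa\in(0,1)$ and $F\ge0$. There are three bidders, indexed modulo $3$. Each bidder $k$ *owns* two slices, in whose auctions the priority order is $k,k+1,k+2$.

- Slice $A_k$ has one auction, of value $F$ to $k$ and $0$ to the others. It is omitted if $F=0$.
- Slice $B_k$ has auctions $l=1,\dots,d$. The owner's values are $m_1=q^{d-1}$ and $m_l=(1-q)q^{d-l}$ for $l\ge2$. The other two bidders, the *rivals*, both have values $c_lm_l$, where $c_1=0$ and $c_l=1-\kappa q^{l-1}$ for $l\ge2$.

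The first $l$ auctions of $B_k$ are worth $q^{d-l}$ to the owner, so $O_k=1+F$. Put

$$x=q^{d-1},\qquad D=\sum_{l\ge2}m_lq^{l-1}=(d-1)(1-q)x,\qquad T=\sum_lc_lm_l=1-x-\kappa D,$$

and let $R=F+(1-\tau)x$.

We will use the following observation twice. Suppose the higher rival multiplier on $B_k$ is at least $\mu$. Since $c_l$ increases in $l$, the owner wins a prefix of the auctions. If this prefix has length $l\ge2$, then its multiplier satisfies $\theta\ge\mu c_l$, and so

$$(\mu-\theta)\,q^{d-l}\le\mu\kappa x.\tag{4}$$

**Lemma 4.** *Suppose $R>0$, and that $\mu=1+R/T$ satisfies $\mu(1-\kappa)\ge\tau$. Then $\mathcal M(d,q,\kappa,F)$ has a robust equilibrium in which every bidder has value $F+x+T=1+F-\kappa D$.*

*Proof.* Let bidder $k$ use multiplier $0$ on all $A$-slices, $\tau$ on $B_k$, and $\mu$ on the other $B$-slices. For $l\ge2$ we have $\mu c_l>\mu(1-\kappa)\ge\tau$. So $k$ wins $A_k$, the first auction of $B_k$, and the last $d-1$ auctions of $B_{k-1}$. Its value is $F+x+T$. Its payment is $\tau x+\mu T$, which is the same number.

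We check that $k$ maximizes its utility on each slice, with $\mu_k=\mu$. This is clear on the $A$-slices. As a rival, $k$ needs a multiplier of at least $\mu$ to win any value, so its utility $0$ is optimal. On $B_k$, no multiplier below $\tau$ is admissible. Winning only the first auction yields at most the current utility $(\mu-\tau)x$. By (4), winning more yields at most $\mu\kappa x\le(\mu-\tau)x$. The converse to Lemma 1 completes the proof. $\square$

**Tightness for unrestricted bidders.** Take $F=0$ and $q=1-1/d$. Then $D=\gamma_d$, and Lemma 4 gives common loss $\kappa\gamma_d$. Let $\kappa\to1$.

**Tightness for conservative bidders.** Fix $y\in(0,1)$, and let $q=1-y/d$ and $z=z_d(y)$. From $yz=y-1+qx$ and $D=(q-1+y)x$ we obtain

$$D-z=(1-y)(1-x-z).\tag{5}$$

This rearranges to $y(D-z)=(1-y)(1-x-D)$. The right side is positive, because $1-x-D=\sum_{l\ge2}m_l(1-q^{l-1})$. So $\kappa=z/D$ lies in $(0,1)$.

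Take $F=z/(1-y)$. Then $T=1-x-z$, and (5) gives

$$\frac FT=\frac z{D-z}=\frac\kappa{1-\kappa}.$$

Thus $\mu(1-\kappa)=1$, and Lemma 4 applies. The common loss is

$$\frac z{1+F}=\Big(\frac1z+\frac1{1-y}\Big)^{-1}.$$

Taking the supremum over $y$ gives $\delta_d$. Robust equilibria are mixed equilibria, so letting $d\to\infty$ gives the two remaining lower bounds. $\square$

## B Proof of Theorem 2

We need a fact about Bertrand competition.

**Lemma 5.** *Let $h:[0,\infty)\to[0,\infty)$ be bounded and nondecreasing. Finitely many players independently choose random bids $\theta_a\ge0$. The highest bid wins, with ties broken by a fixed order. Player $a$ receives $(\mu_a-\theta_a)h(\theta_a)$ if it wins and $0$ otherwise, where $\mu_a\ge0$. In any Nash equilibrium:*

1. *at most one player has positive expected payoff;*
2. *if, with positive probability, $a$ wins and $h(\theta_a)>0$, then $\mu_a=\max_b\mu_b$.*

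*Proof.* Almost every bid of a player is optimal, and bidding $0$ guarantees a nonnegative payoff.

For the first claim, suppose $a$ and $b$ both have positive payoff. Let $s_a,s_b$ be the essential infima of their bids. The optimal bids of $a$ win with probability bounded away from $0$. Letting them tend to $s_a$ gives $\Pr[\theta_b\le s_a]>0$. Symmetrically, $\Pr[\theta_a\le s_b]>0$. So $s_a=s_b$, and both players have an atom there. The one with lower priority never wins with this bid, a contradiction.

For the second claim, suppose $\mu_b>\mu_a$. The wins in question occur at bids at most $\mu_a$, since $a$'s payoff is nonnegative. So $b$ can earn a positive payoff by bidding slightly above $\mu_a$. By the first claim, $a$'s payoff is $0$. Those wins therefore occur at exactly $\mu_a$, and $\Pr[\theta_b\le\mu_a]>0$.

Suppose $\Pr[\theta_b<\mu_a]>0$, and pick an optimal bid $\theta<\mu_a$ of $b$ with $\Pr[\theta_b\le\theta]>0$. Since $b$'s payoff is positive, $h(\theta)>0$, and with positive probability all bids are at most $\theta$. Then $a$ profits by bidding in $(\theta,\mu_a)$, a contradiction.

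Otherwise, $b$ has an atom at $\mu_a$, where it loses a tie to $a$'s winning bid with positive probability. A slightly higher bid is then strictly better for $b$, again a contradiction. $\square$

**The mixed case of Proposition 1.** Suppose a mixed equilibrium with unrestricted bidders and one auction per slice is a dilemma. Then all $\beta_i$ are positive. By Lemma 1, the bids in each auction $j$ form an equilibrium of the game in Lemma 5, with $h\equiv1$ and parameters $\mu_iv_{i,j}$. The winner thus almost surely maximizes $\mu_iv_{i,j}$. Hence $\sum_i\mu_iV_i\ge\sum_i\mu_iO_i$, which is impossible in a dilemma. $\square$

**The two markets.** For part 1 of Theorem 2, use $\mathcal M(d,1-1/d,\kappa,0)$ with $\tau=0$. Here $R=x>1/e$.

For part 2, use $\mathcal M(2,\frac12,\frac12,2)$ with $\tau=1$. Here $R=2$, $T=3/8$, $\kappa D=1/8$ and $O_i=3$.

Lemma 4 provides a robust equilibrium in both markets, and in both we have

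$$4R>1+F.\tag{6}$$

Fix any mixed equilibrium. We show that every bidder has value $F+x+T$, which is the value claimed in the theorem.

**Step 1: every $\beta_i$ lies in $(0,1)$.** By using $\tau$ on $B_i$ and $0$ elsewhere, bidder $i$ gets value at least $F+x$ and surplus at least $R>0$. By (2),

$$(1-\beta_i)(F+x)+\beta_iR\le(1-\beta_i)V_i.$$

So $\beta_i<1$, and $V_i>F+x$ if $\beta_i>0$. If $\beta_i=0$, then $V_i\ge O_i>F+x$ as well. But a bidder with $\beta_i=0$ wins all auctions it values, which leaves each other bidder at most $F+x$. So no $\beta_i$ is $0$.

Thus each bidder has $\mu_i\in(1,\infty)$ and total surplus $0$, and earns surplus $F$ on $A_i$. It almost surely never wins value with a multiplier above $\mu_i$, since that would give negative utility.

The two rivals on a slice $B_k$ have identical values and a fixed relative priority. They therefore play the game of Lemma 5, where $h(\theta)$ is the expected value a rival wins with multiplier $\theta$ against the owner alone.

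**Step 2: $\mu_0:=\min_i\mu_i$ satisfies $\mu_0(1-\kappa)>\tau$.** This is immediate for $\tau=0$. In the second market, bidder $i$'s deficit on the $B$-slices equals $F=2$, and is at most $(\mu_i-1)(1+2T)=\frac74(\mu_i-1)$. Hence $\mu_i>2$.

**Step 3: a bidder $i$ with $\mu_i=\mu_0$ does not defend $B_i$.** Multiplier $\tau$ gives $i$ utility at least $(\mu_0-\tau)x$ on $B_i$. By Step 2, this exceeds $\mu_0\kappa x$. A multiplier of at least $\mu_0c_d$ gives utility at most $\mu_0(1-c_d)=\mu_0\kappa x$. So $i$'s multiplier is almost surely below $\mu_0c_d$, and $h(\theta)>0$ for $\theta$ slightly below $\mu_0$.

If both rivals bid below $\mu_0$ with positive probability, each could earn positive utility by bidding slightly below $\mu_0$. This contradicts the first claim of Lemma 5. So the higher rival multiplier is almost surely at least $\mu_0$.

Since $\mu_0c_2>\tau$, no multiplier below $\tau$ is admissible for $i$. By (4), $\tau$ is then its unique optimal multiplier, and it wins only the first auction of $B_i$. In particular, $i$'s surplus on $A_i$ and $B_i$ together is exactly $R$.

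**Step 4: all $\mu_i$ are equal.** A bidder with $\mu_i=\mu_0$ must spend its surplus $R$, so it wins value as a rival on some slice. By the second claim of Lemma 5, the other rival on that slice also has parameter $\mu_0$. Call these two bidders $i$ and $i'$, and suppose the third bidder $k$ has $\mu_k>\mu_0$.

By the same claim, $i$ wins no value on $B_{i'}$, and $i'$ wins none on $B_i$. So both spend their surplus on $B_k$, which requires

$$(\mu_0-1)T\ge2R.$$

By Step 3, $k$ wins the last $d-1$ auctions of both $B_i$ and $B_{i'}$, at multipliers of at least $\mu_0$. Its deficit there is at least $2(\mu_0-1)T\ge4R$. Its surplus on its own slices is at most $1+F$. By (6), this violates its RoS constraint.

**Step 5: the values.** Step 3 now applies to all three bidders. On each $B$-slice, the last $d-1$ auctions go to a rival, at multiplier exactly $\mu_0$. If $T_i$ is the expected value that $i$ wins as a rival, then $(\mu_0-1)T_i=R$ and $\sum_iT_i=3T$. Hence $T_i=T$ and $V_i=F+x+T$.

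**The finest slicing.** Split every slice into single auctions, and let $\mu=(1+F)/T>1$. In auction $l$ of $B_k$, let the rivals use multiplier $\mu$ and the owner use $\mu c_l$. Let everyone use $0$ in the $A$-auctions.

Each owner wins all its rightful auctions by priority, so its multipliers are admissible. It pays $\mu T=1+F$, which equals its value. With parameter $\mu$, the owner wins each auction at the lowest possible price and with positive utility, and no rival can get positive utility. By the converse to Lemma 1, this is a robust equilibrium. $\square$

## C Proof of Theorem 3

**Upper bounds for conservative bidders.** Fix a pure equilibrium that is a dilemma, and a bidder $i$. We use the notation for safe slices from Appendix A. Since $i$ wins its rightful auctions on safe slices, $\sigma\le F\le V$, and so $C\ge L>0$.

Suppose that, for some $t\ge0$, bidder $i$ has a feasible admissible deviation that keeps its multipliers on safe slices and wins every other rightful auction with $\pi_j<(1+t)v_{i,j}$. These other auctions are then worth at most $V-F=C-L$. So rightful auctions worth at least $L$ have $\pi_j\ge(1+t)v_{i,j}$, which gives $H\ge tL$. By (3),

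$$P\ge O-\sigma+tL.\tag{7}$$

*Two bidders.* Take $t=\sigma/C$. On a slice that is not safe, let $\theta'$ be the opponent's multiplier.

- If $\theta'<1$, use multiplier $1$. This wins all rightful auctions at no deficit.
- If $\theta'\ge1$, use $\min\{1+t,\theta'\}$. This wins only rightful auctions, including all those with $\pi_j<(1+t)v_{i,j}$.

The total deficit on these slices is at most $tC=\sigma$, so the deviation is feasible. By (7) and $\sigma\le O-C$,

$$P\ge O-(O-C)\Big(1-\frac LC\Big)=C+\frac{LO}C-L\ge2\sqrt{LO}-L.$$

Summing over both bidders and using (1), we get

$$\sum_iO_i\sqrt{L_i/O_i}\le\frac12\sum_iO_i.$$

So some bidder has $L_i/O_i\le1/4$.

*Any number of bidders.* Normalize $\sum_iO_i=1$, take $t=\sigma$, and use multiplier $1+t$ on all slices that are not safe. The value won is at most $1$, so the deficit on these slices is at most $\sigma$, and the deviation is feasible. By (7) and $\sigma\le V_i$,

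$$P_i\ge O_i-V_i(1-L_i)=L_i+V_iL_i.$$

Then (1) gives $\sum_i\big(O_i-2L_i-(O_i-L_i)L_i\big)\ge0$. Each summand decreases in $L_i$ on $[0,O_i]$. So the common loss $\ell$ satisfies

$$1-2\ell\ge\ell(1-\ell)\sum_iO_i^2\ge\frac{\ell(1-\ell)}n.$$

In particular $\ell\le1/2$. If $\ell>\frac12-\frac1{9n}$, then $\ell>7/18$ and $\ell(1-\ell)>2/9$. The display then gives $\ell<\frac12-\frac1{9n}$, a contradiction.

**Lower bound for two conservative bidders.** Fix $\varepsilon\in(0,1)$. Bidder $i$ has a slice $A_i$ with one auction, worth $2$ to $i$ and $0$ to the opponent. It also has a slice $B_i$ with two auctions, each worth $1$ to $i$. The opponent values the first at $0$ and the second at $\varepsilon$. The opponent has priority in the second auction of $B_i$, and $i$ has priority in its other two auctions. Thus $O_i=4$.

Let $i$ use multiplier $0$ on the $A$-slices, $1$ on $B_i$, and $2/\varepsilon$ on the opponent's $B$-slice. It gets value $3+\varepsilon$ and pays $3$.

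To get more, it must win the second auction of $B_i$. This takes a multiplier above $2$, which creates a deficit above $2$ on $B_i$. It can earn surplus at most $2$ on $A_i$ and none elsewhere. So the profile is a pure equilibrium, and its common loss $(1-\varepsilon)/4$ tends to $1/4$.

To complete the payoff table in Section 3.2, restrict one bidder to a single multiplier and let it use $1$. The other keeps the strategy above, wins everything it values, and pays $4$ for value $4+\varepsilon$. The uniform bidder gets $3$ and cannot feasibly bid more.

**Lower bound for $n\ge4$ conservative bidders.** Split the bidders into two groups, each of size at least $\nu=\lfloor n/2\rfloor$. Put $t=1/(\nu-1)$, and fix $\varepsilon\in(0,1)$.

For each group $G$, create a slice $B_G$ with one auction for each pair $(i,i')$ with $i\in G$ and $i'\notin G$. This auction is worth $1$ to every member of $G$, $\varepsilon$ to $i'$, and $0$ to everyone else. Bidder $i'$ has first priority and $i$ has second, so $i$ is the rightful winner.

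For $i\in G$, write $r=n-|G|$. Add a slice $A_i$ with one auction, in which $i$ has value $(1+t)r$ and first priority, and the others have value $0$. Then $O_i=(2+t)r$.

Let $i\in G$ use multiplier $0$ on the $A$-slices, $1$ on $B_G$, and $(1+t)/\varepsilon$ on the other group's slice. It wins $A_i$ and the $r$ auctions that it values in the other group's slice. Its value is $(1+t+\varepsilon)r$, and it pays $(1+t)r$.

To get more, it must use a multiplier above $1+t$ on $B_G$. It then wins all $|G|r$ auctions there, with a deficit exceeding

$$t|G|r\ge t\nu r=(1+t)r.$$

It can earn surplus at most $(1+t)r$ on $A_i$ and none elsewhere. So the profile is a pure equilibrium. As $\varepsilon\to0$, its common loss tends to

$$\frac1{2+t}=\frac12-\frac1{4\nu-2}\ge\frac12-\frac1{2n-4}.$$

**Unrestricted bidders.** Using multiplier $1$ everywhere is feasible, and wins each rightful auction whose price is below its value. So $V_i+P_i\ge O_i$. By (1), $\sum_iV_i\ge\frac12\sum_iO_i$, and the common loss is at most $1/2$. This is the usual PoA argument.

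For tightness, delete the $A$-slices from the two-bidder market, so that $O_i=2$. Let $i$ use multiplier $0$ on $B_i$ and $(1+\varepsilon)/\varepsilon$ on the other slice. Its value and payment both equal $1+\varepsilon$.

To get more, it must win both auctions of $B_i$. This creates a deficit above $2\varepsilon$, while the other slice offers surplus at most $\varepsilon$. So the profile is a pure equilibrium, and its common loss $(1-\varepsilon)/2$ tends to $1/2$. $\square$
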